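\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\title[]{On the inversion of modular decompositions of system signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\bfz}{\mathbf{z}}

\begin{document}

\begin{abstract}
By a formula of Marichal, Mathonet, and Spizzichino, the structural signature of a system partitioned into disjoint modules is determined by the signatures of the modules and by the organizer, that is, the structure that connects them. We study how far this formula can be inverted.

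We show that, for every finite family of coherent organizers, one can choose coherent modules for each organizer so that all the resulting systems have the same number of components and exactly the same structural signature. For $m$ organizers of at most $r$ modules, $(cmr^2)^{2^{m-1}}$ components suffice, where $c$ is an absolute constant. For the series and parallel connections of $r$ modules, the least number of components is $\Theta(r^2)$. A signature shared by all coherent organizers of $r$ modules requires $\Omega(2^r/\sqrt r)$ components.

If the modules are fixed and known, the opposite can occur: all semicoherent organizers of $r$ suitably chosen modules give different signatures. The least number of components for which this is possible is $\Theta(2^{r/2}r^{-1/4})$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\phi\colon\{0,1\}^n\to\{0,1\}$ be the structure function of a system with components $[n]=\{1,\ldots,n\}$. We identify a state vector with the set of its working components. By a \emph{structure} we mean a nondecreasing Boolean function, and its \emph{order} is the number of its components. A structure is \emph{semicoherent} if it is not constant, and \emph{coherent} if moreover it depends on every component.

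The \emph{structural signature} of a semicoherent system, due to Samaniego \cite{Sam85}, is the distribution $\mathbf{s}=(s_1,\ldots,s_n)$ of the number of failed components at the moment of system failure, when the lifetimes are continuous and i.i.d. We call it simply the signature. By a result of Boland \cite{Bol01}, its tails $\overline S_k=s_{k+1}+\cdots+s_n$ satisfy
$$
\binom nk\,\overline S_{n-k} ~=~ \sum_{|A|=k}\phi(A),\qquad 0\leqslant k\leqslant n.
$$

A \emph{modular decomposition} of $\phi$ is a representation $\phi=\psi(\chi_1,\ldots,\chi_r)$ in which the \emph{modules} $\chi_j$ are semicoherent structures on disjoint sets of components. We call $\psi$ the \emph{organizer}. The signatures of series and parallel connections of two modules were computed in \cite{DaZheHu12,GerShpSpi11}. Marichal, Mathonet, and Spizzichino \cite{MMS} then proved that, for an arbitrary semicoherent organizer,
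\begin{equation}\label{eq:mms}
\overline S_{n-k} ~=~ \sum_{a_1+\cdots+a_r=k}\frac{\binom{n_1}{a_1}\cdots\binom{n_r}{a_r}}{\binom nk}\;
\widehat\psi\big(\overline S^1_{n_1-a_1},\ldots,\overline S^r_{n_r-a_r}\big).
\end{equation}
Here $\widehat\psi$ is the multilinear extension of $\psi$, and $n_j$ and $\overline{\mathbf S}^j$ are the order and the tail signature of $\chi_j$.

One may hope to improve this result by a converse. The function $\phi$ itself determines its modules \cite{BirEsa65}, and some organizers exclude each other. For instance, no structure is both a series and a parallel connection of two or more modules. Is there any family of organizers that exclude each other at the level of signatures?

Individual coincidences between signatures are well known, and they occur from order four on \cite{KocMukSam99,Sam07}. Marichal and Mathonet \cite{MarMat13} give further examples and observe that the signature does not reveal whether a system is coherent. D'Andrea and De Sanctis \cite{DAnDeS15} characterize the set of all signatures through the Kruskal--Katona theorem, without a constraint on the organizer. We know of no earlier construction of a common signature for arbitrarily prescribed organizers. The difficulty is arithmetic: once all modules but one are fixed, (\ref{eq:mms}) confines the reliability polynomial of the system to one residue class modulo an integer polynomial.

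Our contributions are the following.
\begin{enumerate}
\item[1.] No finite family of coherent organizers is mutually exclusive. Any $m$ of them, of order at most $r$, yield one and the same signature when each is given suitable coherent modules. The number of components is polynomial in $r$ for fixed $m$, and is $O(r^4)$ for $m=2$. This is our main result (Theorem~\ref{thm:main}), proved in Section~2.

\item[2.] For a single, suitably chosen list of $r$ modules, the system signature determines the organizer. In Section~3 we show that the least total order of such a list is $\Theta(2^{r/2}r^{-1/4})$ (Theorem~\ref{thm:known}).

\item[3.] Coincidences have a minimum size. The least order of a signature shared by the series and parallel organizers of $r$ modules is $\Theta(r^2)$ (Theorem~\ref{thm:sp}). A signature shared by all coherent organizers of order $r$ has order $\Omega(2^r/\sqrt r)$ (Theorem~\ref{thm:all}). These bounds are proved in Section~4.
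\end{enumerate}
Section~5 describes the gaps that remain. All constants implied by $O$, $\Omega$, and $\Theta$ are absolute.

\section{Inversion with unknown modules}

Throughout, $u=1-x$, and $\overline p=1-p$ for every polynomial $p$. If the components work independently with probability $x$, a set $\A$ of states of $N$ components has probability $h_\A=\sum_{A\in\A}x^{|A|}u^{N-|A|}$. The \emph{reliability polynomial} $h_\phi$ is the probability of $\{\phi=1\}$, so that
$$
h_\phi ~=~ \sum_{k=0}^n\binom nk\,\overline S_{n-k}\,x^ku^{n-k}.
$$
Hence two systems of the same order have the same signature if and only if they have the same reliability polynomial. As in \cite{MarMat13}, we use (\ref{eq:mms}) in the equivalent form
\begin{equation}\label{eq:poly}
h_\phi ~=~ \widehat\psi(h_{\chi_1},\ldots,h_{\chi_r}).
\end{equation}
Adding or deleting irrelevant components does not change $h_\phi$. To lighten the notation, we often denote a structure and its reliability polynomial by the same letter. Sums and products then refer to polynomials, while $\wedge$ and $\vee$ refer to structures.

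The plan is to nest all the given organizers inside one another, and then to move any one of them to the outermost position. This changes the reliability polynomial, but we arrange that the change can be repaired exactly inside one module. We first introduce the class of polynomials used in the repair.

\begin{definition}
A set $\A$ of states is \emph{convex} if $A\subseteq B\subseteq A'$ and $A,A'\in\A$ imply $B\in\A$. We denote by $\K(M,N)$ the set of sums of at most $M$ polynomials $h_\A$, where each $\A$ is a convex set of states of at most $N$ components.
\end{definition}

If $f$ is a structure of order at most $N$, then $f,\overline f\in\K(1,N)$. Each class $\K(M,N)$ is invariant under the exchange of $x$ and $u$. Intersections and Cartesian products of convex sets are convex. In particular,
$$
\K(M,N)\cdot\K(M',N') ~\subseteq~ \K(MM',N+N').
$$

For a convex set $\A$, let $\A^-$ be the structure that works exactly at the states contained in no member of $\A$. Let $\A^+$ work at these states and at the members of $\A$. By convexity $\A^+$ is nondecreasing, and we have $\A=\{\A^+=1,\ \A^-=0\}$.

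We also use the middle-layer construction familiar from Dedekind's problem \cite{Gil54}. Take $\ell+\ell'$ new components and call their $\ell$-element subsets \emph{slots}. Put a structure $f_D$ in each slot $D$, all the $f_D$ being defined on a common \emph{pool} of other components. The resulting \emph{$(\ell,\ell')$-selector} works if more than $\ell$ new components work, fails if fewer than $\ell$ work, and equals $f_D$ if the working ones form the slot $D$. It is nondecreasing, and its reliability polynomial is
\begin{equation}\label{eq:sel}
\theta+x^\ell u^{\ell'}\sum_Df_D\,,
\end{equation}
where $\theta$ depends only on $\ell$ and $\ell'$. Since distinct slots are incomparable, a union of sets $\{D\}\times\A_D$, with one convex set $\A_D$ per slot, is convex. Therefore
\begin{equation}\label{eq:pack}
x^\ell u^{\ell'}\,\K(M,N) ~\subseteq~ \K(1,N+\ell+\ell')\qquad\text{if } M\leqslant\binom{\ell+\ell'}{\ell}.
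\end{equation}

\begin{definition}
A \emph{frame} is a coherent structure $G(\bfz,y)$ with a distinguished variable $y$. A state $\bfz$ is \emph{pivotal} if $G(\bfz,0)=0$ and $G(\bfz,1)=1$. The \emph{parameters} of $G$ are the polynomials
$$
\alpha=\Pr(G(\bfz,0)=1),\qquad \gamma=\Pr(G(\bfz,1)=0),\qquad \delta=1-\alpha-\gamma.
$$
A \emph{key} of $G$ is a pair $(P,K)$ of disjoint sets of components other than $y$ such that $P\cup\{y\}$ is a path set and $K\cup\{y\}$ is a cut set. Its \emph{size} is $|P|+|K|$.
\end{definition}

Thus $\delta\neq0$ is the probability of the pivotal states, and every state in which all of $P$ works and all of $K$ fails is pivotal. Substituting a disjoint module $Y$ for $y$ gives the reliability polynomial $G(Y)=\alpha+\delta Y$. Substituting a disjoint frame $G'$ gives a frame $G\circ G'$, and the union of keys of $G$ and $G'$ is a key of $G\circ G'$. If $G'$ has parameters $\alpha',\gamma',\delta'$, then for every polynomial $Y$ we have
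\begin{equation}\label{eq:comm}
G'(G(Y))-G(G'(Y)) ~=~ \alpha'(1-\delta)-\alpha(1-\delta') ~=~ \alpha'\gamma-\alpha\gamma'.
\end{equation}

Our first lemma provides one module $Y$ that leaves room for several prescribed repairs.

\begin{lemma}\label{lem:repair}
Let $G_1,\ldots,G_m$ be frames of order at most $N$, each with a key of size at most $d$. Let
$$
E_i ~=~ (xu)^{2d+\ell}\,(E_i^+-E_i^-),\qquad E_i^+,E_i^-\in\K(M,N),
$$
where $M\geqslant1$ and $6mM<2^\ell$. Then there is a coherent structure $Y$ of order $2N+4d+2\ell$ such that, for every $i$, the polynomial $G_i(Y)+E_i$ is the reliability polynomial of a coherent structure on the components of $G_i(Y)$.
\end{lemma}

\begin{proof}
Fix $i$. Let $(P,K)$ be the key of $G_i$ and let $\RR$ be the set of its pivotal states. Consider the structures
$$
U_1=\bigwedge_{j\in P}z_j\qquad\text{and}\qquad U_2=U_1\wedge\bigvee_{j\in K}z_j\,.
$$
The convex sets $\RR\cap\{U_1=0\}$, $\RR\cap\{U_1=1,U_2=0\}$, and $\RR\cap\{U_2=1\}$ partition $\RR$. Let $\rho_0,\rho_1,\rho_2$ be their probabilities. Then $\rho_1=x^{|P|}u^{|K|}$, and
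\begin{align*}
\rho_1^2 &~=~ (\rho_1+\rho_2)\,\rho_1+\rho_2\,\rho_0-(\rho_0+\rho_1)\,\rho_2\,,\\
-\rho_1^2 &~=~ (\rho_1+\rho_2)\,\rho_0-\rho_0\,\rho_2-(\rho_0+\rho_1)\,\rho_1\,.
\end{align*}
On the right-hand sides, the first factor of each positive term is $\Pr(\RR\cap\{U=1\})$ and that of each negative term is $\Pr(\RR\cap\{U=0\})$, for some $U\in\{U_1,U_2\}$. Now
$$
E_i/(xu)^\ell ~=~ x^{2d-2|P|}\,u^{2d-2|K|}\,\big(\rho_1^2E_i^+-\rho_1^2E_i^-\big).
$$
Hence $E_i/(xu)^\ell$ is a sum of at most $6M$ terms of the form
\begin{equation}\label{eq:terms}
+\Pr(\RR\cap\{U=1\})\,h_\A\qquad\text{or}\qquad-\Pr(\RR\cap\{U=0\})\,h_\A\,,
\end{equation}
where $\A$ is a convex set of states of a pool of $2N+4d$ new components. We use the same pool for all terms and all $i$.

In total there are fewer than $2^\ell\leqslant\binom{2\ell}{\ell}$ terms, so we can give each its own slot in an $(\ell,\ell)$-selector. Put $\A^-$ in the slot of a positive term and $\A^+$ in the slot of a negative term. In the remaining slots, of which there is at least one, put the series connection of the whole pool. Let $Y$ be this selector.

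For a given $i$, let $Y_i$ be obtained from $Y$ by putting $\A^-\vee(U(\bfz)\wedge\A^+)$ in the slot of each term of $E_i$. The function $\xi_i=G_i(\bfz,Y_i)$ is nondecreasing in all its variables. It differs from $G_i(\bfz,Y)$ exactly when $\bfz\in\RR$ and $Y_i\neq Y$. In the slot of a positive term, $Y_i$ exceeds $Y$ exactly when $U=1$ and the state of the pool is in $\A$. In the slot of a negative term, $Y$ exceeds $Y_i$ exactly when $U=0$ and the state of the pool is in $\A$. Otherwise they agree. Each slot has probability $(xu)^\ell$, so by (\ref{eq:terms}) the reliability polynomial of $\xi_i$ is $G_i(Y)+E_i$.

It remains to check coherence. Let $D$ be a slot holding the series connection of the pool. In $Y$, and in $Y_i$ for any fixed $\bfz$, the pool components are relevant at $D$. The members of $D$ are relevant when the whole pool works, and the other $\ell$ selector components are relevant when the whole pool fails. Taking $\bfz\in\RR$, we see that all these components are relevant in $\xi_i$. Finally, $\xi_i$ reduces to $G_i(\bfz,0)$ or $G_i(\bfz,1)$ when the $2\ell$ selector components all fail or all work. Hence the components of $G_i$ are relevant too.
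\end{proof}

To apply Lemma~\ref{lem:repair}, we must divide (\ref{eq:comm}) by $\delta$. We therefore need reliability polynomials that are multiples of $\delta$, up to a power of $u$. They are produced by a construction with spare parts.

Call a structure \emph{tolerant} if it works whenever at most one component has failed. The constant $1$, of order $0$, is tolerant, and so is any series connection of tolerant structures.

\begin{lemma}\label{lem:spare}
Let $F\geqslant f$ be structures on the same $N_0$ components, with $F$ tolerant and $f$ not identically $0$. Let $\kappa\in\K(M,N)$ satisfy $\kappa(1)=0$. Then there are structures $g$ and $e$ on a common set of at most $N_0+2MN$ components such that $g$ is tolerant, $e$ is not identically $0$, $g\geqslant F\wedge e$, and, as polynomials,
$$
g ~=~ e\,(F+f\kappa).
$$
\end{lemma}

\begin{proof}
Write $\kappa=\sum_jh_{\A_j}$, placing the convex sets $\A_j$ on disjoint sets of new components. Since $\kappa(1)=0$, no $\A_j$ contains the state without failures. Hence $\A_j^-$ works at that state. A state with one failure either belongs to $\A_j$ or is contained in no member of $\A_j$, so $\A_j^+$ is tolerant.

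Let $e_j$ be a further disjoint copy of $\A_j^-$, and define
$$
e=\bigwedge_j\A_j^-,\qquad
g=(F\wedge e)\vee\bigvee_j\Big(f\wedge\A_j^+\wedge e_j\wedge\bigwedge_{l\neq j}\A_l^-\Big).
$$
If all the $\A_j^-$ work, then $g=F$, because $f\leqslant F$. If only $\A_j^-$ fails, then $g=f\wedge\A_j^+\wedge e_j$. If two or more fail, then $g=0$. Thus $g$ works with probability $Fe+\sum_jf\,h_{\A_j}\,e$, as required.

A single failure among the components of $\A_j$ leaves the $j$-th term of the disjunction working. Any other single failure leaves $F\wedge e$ working. So $g$ is tolerant.
\end{proof}

We now build a frame from a coherent organizer $\psi$ of order at most $r$. Assume $r\geqslant4$ and fix an integer $k\geqslant2^{14}r$.

Distinguish the last variable $y$ of $\psi$. There is a key $(P,K)$ for which the path set $P\cup\{y\}$ and the cut set $K\cup\{y\}$ are both minimal. Indeed, given a pivotal state $A$, take a minimal path set inside $A\cup\{y\}$ and a minimal cut set disjoint from $A$. Both must contain $y$. Put $a=|P|$ and $b=|K|$, so that $a+b<r$.

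Let $\sigma$ be the structure of order $k+1$ that works if and only if at most one component has failed. Its polynomial is $x^k(1+ku)$. Given tolerant structures $p$ and $p'$, with their irrelevant components deleted, we define a \emph{weak} and a \emph{strong} module by
$$
w=x\wedge\sigma\wedge p\qquad\text{and}\qquad t=(x\wedge\sigma\wedge p')^d.
$$
Here $x$ stands for a single component, the three factors are disjoint, and $f^d(\bfz)=1-f(\mathbf 1-\bfz)$ is the dual of $f$. As polynomials,
\begin{equation}\label{eq:wt}
w=x^{k+1}(1+ku)\,p(x)\qquad\text{and}\qquad\overline t=u^{k+1}(1+kx)\,p'(u).
\end{equation}
Let $\mu$ be the majority structure of order $4r-1$. It is self-dual, and listing its states gives
\begin{equation}\label{eq:mu}
\mu\in x^{2r}\,\K(16^r,2r)\qquad\text{and}\qquad\overline\mu\in u^{2r}\,\K(16^r,2r).
\end{equation}

We denote by $W(\psi,p,p')$ the frame obtained from $\psi$ by putting copies of $t$ in the positions of $P$, copies of $w$ in those of $K$, and copies of $\mu$ in all other positions except $y$. The single components of its strong and weak modules form a key of size $a+b$.

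\begin{lemma}\label{lem:div}
Let $\delta$ be the probability of the pivotal states of $W(\psi,p,p')$, and suppose that $w$ and $t$ have order at most $N$. Then there are tolerant structures $g$ and $g'$ of order $O(rN^2)$ such that
$$
\frac{u^b\,g(x)}{\delta}\qquad\text{and}\qquad\frac{x^a\,g'(u)}{\delta}
$$
are polynomials in $\K(1,O(rN^2))$.
\end{lemma}

\begin{proof}
Note that $N>k$. We proceed in four steps.

\emph{Step 1.} We show that
\begin{equation}\label{eq:eta}
\delta ~=~ t^a\,\overline w^{\,b}+\eta,\qquad\text{where }\eta\in(xu)^r\,\K(2,O(rN)).
\end{equation}
Expand $\delta$ over the pivotal states of $\psi$. Each of these at most $2^r$ states contributes a product of reliabilities and unreliabilities of modules. The states in which all of $P$ works and all of $K$ fails contribute $t^a\overline w^{\,b}$ in total.

Consider the pivotal states in which some position of $P$ fails. Since $P\cup\{y\}$ is a minimal path set, some position outside $P$ works. So the product contains $\overline t\,w$ or $\overline t\,\mu$. By (\ref{eq:wt}) and (\ref{eq:mu}), the total contribution of these states lies in
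$$
x^{2r}u^k\,\K\big(32^r(k+1)^2,\,O(rN)\big).
$$
With $\lambda=k/r\geqslant2^{14}$, and using $r-2\geqslant r/2$ and $4^r\geqslant4r^2$, we have
$$
\binom kr ~\geqslant~ \lambda^r ~\geqslant~ 2^{7r}\lambda^2 ~\geqslant~ 32^r\cdot4r^2\lambda^2 ~\geqslant~ 32^r(k+1)^2.
$$
By (\ref{eq:pack}) with $(\ell,\ell')=(r,k-r)$, this contribution lies in $(xu)^r\K(1,O(rN))$.

In each remaining pivotal state some position of $K$ works. Since $K\cup\{y\}$ is a minimal cut set, some position outside $K$ fails, and the product contains $w\,\overline t$ or $w\,\overline\mu$. The same argument, with $x$ and $u$ exchanged, completes the proof of (\ref{eq:eta}).

\emph{Step 2.} The structure $v=\sigma\wedge p$ is tolerant, and $\overline w=u+x\overline v$. Number the components of $v$. Let $v_j$ be obtained from $v$ by letting the first $j-1$ components work and the $j$-th fail. Then $\overline v=\sum_jx^{j-1}u\,\overline{v_j}$, and $\overline{v_j}(1)=0$ by tolerance. Hence
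$$
\overline w=u\,(1+\kappa),\qquad\text{where }\kappa=\sum_jx^j\,\overline{v_j}\in\K(N,N)\text{ and }\kappa(1)=0.
$$
Lemma~\ref{lem:spare} with $F=f=1$ gives structures $g_0\geqslant e_0$ of order at most $2N^2$ such that $g_0$ is tolerant, $e_0$ is not identically $0$, and $g_0=e_0\,\overline w/u$.

\emph{Step 3.} Let $F$ be the series connection of $a$ copies of $t$ and $b$ copies of $g_0$. The module $t$ is a parallel connection of two semicoherent structures, so $t$ and $F$ are tolerant. Let $f\leqslant F$ be obtained by replacing each $t$ with its single component and each $g_0$ with $e_0$.

Since $a,b<r$, we can write $\eta=x^au^b\kappa'$ with $\kappa'\in\K(2,O(rN))$ and $\kappa'(1)=0$. Then
$$
F+f\kappa' ~=~ t^a\,\frac{e_0^b\,\overline w^{\,b}}{u^b}+x^ae_0^b\,\kappa' ~=~ \frac{e_0^b\,\delta}{u^b}\,.
$$
Lemma~\ref{lem:spare} now gives a tolerant structure $g$ of order $O(rN^2)$ for which $u^bg/\delta=e\,e_0^b\in\K(1,O(rN^2))$.

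\emph{Step 4.} The dual of $W(\psi,p,p')$ is the frame $W(\psi^d,p',p)$ built with the key $(K,P)$. Its pivotal states have probability $\delta(u)$. Steps 1--3 give a tolerant structure $g'$ of order $O(rN^2)$ with $u^ag'(x)/\delta(u)\in\K(1,O(rN^2))$. Exchanging $x$ and $u$ completes the proof.
\end{proof}

We are now in a position to prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. For any coherent structures $\psi_1,\ldots,\psi_m$ of order at most $r$, there are coherent systems $\phi_1,\ldots,\phi_m$ of a common order
$$
n ~\leqslant~ (c\,m\,r^2)^{2^{m-1}}
$$
which all have the same signature, and such that each $\phi_i$ has a decomposition into coherent modules with organizer $\psi_i$.
\end{theorem}

\begin{proof}
We may assume that $m\geqslant2$ and $r\geqslant4$. Put $k=2^{14}mr$. For $i=1,\ldots,m$ in turn, define on disjoint sets of components the frames
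$$
W_i=W(\psi_i,p_i,p_i'),\qquad p_i=g_1\wedge\cdots\wedge g_{i-1},\qquad p_i'=g_1'\wedge\cdots\wedge g_{i-1}'\,.
$$
Here $g_j$ and $g_j'$ are disjoint copies of the structures that Lemma~\ref{lem:div} gives for $W_j$, and $p_1=p_1'=1$. Let $w_i$ and $t_i$ be the weak and strong modules of $W_i$, and let $\alpha_i,\gamma_i,\delta_i$ be its parameters.

The orders of $w_i$ and $t_i$ are at most $N_i$, where $N_1=k+2$ and $N_{i+1}=c_0rN_i^2$ for an absolute constant $c_0\geqslant1$. Thus
\begin{equation}\label{eq:size}
c_0\,r\,N_m ~=~ \big(c_0\,r\,(k+2)\big)^{2^{m-1}}.
\end{equation}
Put $N=rN_m$. Since $\sum_iN_i\leqslant2N_m$, the frames have $O(N)$ components in total.

Let $G=W_m\circ\cdots\circ W_1$, and let $G_i$ be the same composition with $W_i$ omitted. Let $\alpha_i'$ and $\gamma_i'$ be the first two parameters of $W_m\circ\cdots\circ W_{i+1}$, with $\alpha_m'=\gamma_m'=0$. By (\ref{eq:comm}), for every polynomial $Y$ we have
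\begin{equation}\label{eq:move}
G(Y) ~=~ W_i\big(G_i(Y)+E_i\big),\qquad\text{where }E_i=\frac{\alpha_i'\gamma_i-\alpha_i\gamma_i'}{\delta_i}\,.
\end{equation}
We check that the $E_i$ are polynomials to which Lemma~\ref{lem:repair} applies.

Any composition of our frames fails if $y$ and all its weak modules fail. It works if $y$ and all its strong modules work. Hence, expanded over the states of the modules of $W_i,\ldots,W_m$, the polynomial $\alpha_i'\gamma_i$ is a sum of at most $2^{mr}$ products, each containing a factor $w_j\overline{t_i}$ with $j>i$. The product of the other factors lies in $\K(1,O(N))$. Now $g_i$ is a series factor of $p_j$. By (\ref{eq:wt}) and Lemma~\ref{lem:div},
$$
\frac{w_j\,\overline{t_i}}{\delta_i} ~=~ (xu)^{k+1}(1+ku)(1+kx)\,\frac{p_j(x)\,p_i'(u)}{\delta_i}
~\in~ (xu)^{k-r}\,\K\big((k+1)^2,O(N)\big).
$$
Likewise, each product in $\alpha_i\gamma_i'$ contains a factor $w_i\overline{t_j}$ with $j>i$. Its quotient by $\delta_i$ lies in the same class, because $g_i'$ is a series factor of $p_j'$. Therefore
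$$
E_i=(xu)^{k-r}(E_i^+-E_i^-),\qquad E_i^\pm\in\K(M,O(N)),\qquad M=2^{mr}(k+1)^2.
$$

Each $G_i$ has a key of size at most $d=mr$. Put $\ell=k-r-2d$, so that $\ell\geqslant k/2$. Since $6m\,2^{mr}\leqslant2^{k/4}$ and $(k+1)^2<2^{k/4}$, we have $6mM<2^\ell$. Lemma~\ref{lem:repair} gives a coherent structure $Y$ of order $O(N)$ and, for each $i$, a coherent structure $\xi_i$ on the components of $G_i(Y)$ whose polynomial is $G_i(Y)+E_i$.

Let $\phi_i$ be obtained by substituting $\xi_i$ for $y$ in $W_i$. It has organizer $\psi_i$ and coherent modules, so it is coherent. Its components are those of $G(Y)$, and by (\ref{eq:move}) its reliability polynomial is $G(Y)$. Thus the $\phi_i$ have the same order and the same signature. The order is $O(N)$, and (\ref{eq:size}) gives the stated bound.
\end{proof}

Taking all coherent structures of order at most $r$, we obtain the following.

\begin{corollary}\label{cor:all}
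For every $r$ there is one signature that arises from every coherent organizer of order at most $r$, with suitable coherent modules.
\end{corollary}

\begin{remark}
In \cite{MMS} the modules need only be semicoherent. In that setting, if all the $\psi_i$ have order $r$, we can add irrelevant components until all modules have the same order. The systems $\phi_i$ then share a signature and a partition into $r$ equal blocks. So knowing the partition does not restore invertibility.
\end{remark}

\section{Inversion with known modules}

We now suppose that the modules are given and only the organizer is unknown. We say that the modules $\chi_1,\ldots,\chi_r$ are \emph{separating} if distinct semicoherent structures $\psi$ of order $r$ give distinct signatures to $\psi(\chi_1,\ldots,\chi_r)$. For such modules, no summary of $\psi$ that loses information can replace $\psi$ in (\ref{eq:mms}).

By (\ref{eq:poly}) and Kronecker's substitution, series modules of orders $1,2,4,\ldots,2^{r-1}$ are separating. They use $2^r-1$ components. The optimum is close to the square root of this number.

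Put $\beta_j=\binom{j}{\lfloor j/2\rfloor}$. We use Hansel's theorem \cite{Han66} that there are at most $3^{\beta_j}$ nondecreasing Boolean functions of $j$ variables.

\begin{theorem}\label{thm:known}
Let $r\geqslant2$. Any $r$ separating modules have at least $\sqrt{\beta_r}$ components in total, and there are $r$ separating coherent modules with $O(\sqrt{\beta_r})$ components in total. Thus the least total order is $\Theta(2^{r/2}r^{-1/4})$.
\end{theorem}

\begin{proof}
Choosing freely the values on the sets of size $\lfloor r/2\rfloor$ gives $2^{\beta_r}$ semicoherent organizers. By Boland's formula there are at most $\prod_{k=1}^{n-1}\big(\binom nk+1\big)\leqslant2^{n^2}$ signatures of order $n$. This proves the lower bound.

For the upper bound, we first produce many reliability polynomials. Let $\ell\geqslant4$, and take an $(\ell,\ell)$-selector with a pool of $\ell$ components. Choose integers $0\leqslant\nu_1,\ldots,\nu_\ell\leqslant2^\ell/\ell$. For each $i$, put a series connection of $i$ pool components in $\nu_i$ slots. Put $0$ in the other slots. By (\ref{eq:sel}) we get the polynomial $\theta+(xu)^\ell\sum_i\nu_ix^i$. After deleting irrelevant components, we have at least $(2^\ell/\ell)^\ell\geqslant2^{\ell^2/2}$ coherent structures of order at most $3\ell$ with distinct polynomials.

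We now choose the polynomials $h_1,\ldots,h_r$ of the modules in turn, so that the map $\psi\mapsto\widehat\psi(h_1,\ldots,h_j)$ is injective on all structures of order $j$, constants included. This holds for $j=0$. Suppose that it holds for $j-1$, and let $\psi\neq\psi'$ have order $j$. Conditioning on the last variable gives
$$
(\widehat\psi-\widehat{\psi'})(h_1,\ldots,h_j) ~=~ D_0\,(1-h_j)+D_1\,h_j\,,
$$
where the polynomials $D_0$ and $D_1$ do not depend on $h_j$. By the induction hypothesis they are not both zero. So this expression vanishes for at most one polynomial $h_j$.

By Hansel's theorem, at most $9^{\beta_j}$ polynomials are excluded in this way. With $\ell=\lceil4\sqrt{\beta_j}\,\rceil$ we have more candidates than that, so the $j$-th module can be chosen of order $O(\sqrt{\beta_j})$. Since $\beta_j\geqslant\frac32\beta_{j-1}$ for $j\geqslant2$, these orders sum to $O(\sqrt{\beta_r})$.
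\end{proof}

\section{Lower bounds and interpretations}

We return to the setting of Section~2. We first ask how many components a coincidence requires, and then discuss what the coincidences mean for system lifetimes.

\subsection{On the order of a common signature}

For the series and parallel organizers we can determine the least order up to a constant factor. The lower bound is the length-times-width argument of Moore and Shannon \cite{MooSha56}, in modular form.

\begin{theorem}\label{thm:sp}
Let $r\geqslant2$. If a series connection of $r$ modules and a parallel connection of $r$ modules have the same order $n$ and the same signature, then $n\geqslant r^2$. Such a pair exists with coherent modules and $n=O(r^2)$.
\end{theorem}

\begin{proof}
Let $H$ be the common reliability polynomial. The parallel system shows that $u^r$ divides $1-H$. Hence neither system has a cut set with fewer than $r$ components. In the series system the components of each module form a cut set, so $n\geqslant r^2$.

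For the construction, put $k=8r$. Let $t$ be a parallel connection of $k$ components, and let $w$ be the series connection of a copy of $t$ and $k$ further components. Thus $\overline t=u^k$ and $w=x^kt$. Let the frame $W_1$ connect $y$ in series with $r-1$ copies of $t$, and let $W_2$ connect $y$ in parallel with $r-1$ copies of $w$. Both have keys of size $r-1$, and we have $\delta_1=t^{r-1}$ and $\delta_2=\overline w^{\,r-1}$.

By (\ref{eq:comm}), the difference $\Delta=W_2(W_1(Y))-W_1(W_2(Y))$ is
$$
\Delta ~=~ (1-\overline w^{\,r-1})(1-t^{r-1}) ~=~ w\,\overline t\sum_{i,j=0}^{r-2}\overline w^{\,i}\,t^j ~\in~ (xu)^k\,\K(r^2,O(r^2)).
$$
Expand $1=(w+\overline w)^{2r}$ into $4^r$ products. Each contains $w^{r-1}=x^{k(r-1)}\delta_1$ or $\overline w^{\,r-1}=\delta_2$. Hence $1=\delta_1X_1+\delta_2X_2$ with $X_1,X_2\in\K(4^r,O(r^2))$. It follows that, for every $Y$,
$$
W_1\big(W_2(Y)+\Delta X_1\big) ~=~ W_2\big(W_1(Y)-\Delta X_2\big).
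$$
Apply Lemma~\ref{lem:repair} to the frames $W_2,W_1$ and the polynomials $\Delta X_1,-\Delta X_2$, with $d=r$, $\ell=6r$, and $M=r^24^r$. This is allowed since $12r^24^r<2^{6r}$. The two sides of the last identity become the reliability polynomials of a series and a parallel connection of $r$ coherent modules, on the same $O(r^2)$ components.
\end{proof}

\begin{example}
For $r=2$ there is a small instance that can be checked by hand. Consider
\begin{align*}
\phi_1 &= (x_1\vee x_2)\wedge\big(x_3\vee x_4\vee(x_5\wedge x_6)\big),\\
\phi_2 &= \big(x_1\wedge(x_2\vee x_3)\big)\vee\big(x_4\wedge(x_5\vee x_6)\big).
\end{align*}
The generating functions of their path sets by size agree, since
\begin{align*}
(2z+z^2)(2z+6z^2+4z^3+z^4) &~=~ (1+z)^6-(1+3z+z^2)^2\\
&~=~ 4z^2+14z^3+14z^4+6z^5+z^6.
\end{align*}
Both systems have the signature $\big(0,\frac1{15},\frac7{30},\frac{13}{30},\frac4{15},0\big)$.
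\end{example}

We next show that the signature in Corollary~\ref{cor:all} must have exponential order. The obstruction comes from the signed domination of $\psi$, that is, the coefficient of $z_1\cdots z_r$ in $\widehat\psi$ (see \cite{BarIye88}). We use the inequality $\mathrm{lcm}(1,\ldots,L)\geqslant2^{L-1}$, valid for all $L\geqslant1$ \cite{Far09}.

\begin{theorem}\label{thm:all}
Let $r\geqslant2$ and $L=\binom{r-1}{\lfloor r/2\rfloor}$. If a signature of order $n$ arises from every coherent organizer of order $r$, with suitable semicoherent modules, then
$$
n ~\geqslant~ (L-1)\log_32.
$$
In particular, $n=\Omega(2^r/\sqrt r)$.
\end{theorem}

\begin{proof}
Let $H$ be the reliability polynomial of the signature, and let $j=\lfloor r/2\rfloor$. For $0\leqslant\nu<L$, let $\psi$ have as path sets all sets of size greater than $j$ and exactly $\nu$ sets of size $j$. Its signed domination is
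$$
\sum_{i>j}(-1)^{r-i}\binom ri+(-1)^{r-j}\nu ~=~ (-1)^{r-j-1}(L-\nu).
$$
This is nonzero, so $\psi$ is coherent. Hence $H=\widehat\psi(h_1,\ldots,h_r)$ for some nonconstant integer polynomials $h_1,\ldots,h_r$. The product $h_1\cdots h_r$ has larger degree than any product of fewer of these factors. Therefore $L-\nu$ divides the leading coefficient of $H$.

This coefficient is thus a nonzero multiple of $\mathrm{lcm}(1,\ldots,L)$. On the other hand, the absolute values of the coefficients of $H$ sum to at most $\sum_k\binom nk2^{n-k}=3^n$. So $3^n\geqslant2^{L-1}$.
\end{proof}

\subsection{Interpretation in terms of lifetimes}

If the component lifetimes are exchangeable, the probability of a state at a given time depends only on its size. The systems of Theorem~\ref{thm:main} have the same number of path sets of each size. They therefore have the same lifetime distribution under every exchangeable law, and observing system lifetimes under such laws cannot tell them apart.

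This ambiguity is not confined to reliability polynomials of a special shape.

\begin{corollary}
Let $h$ be the reliability polynomial of a coherent structure $\chi$, and let $\varepsilon>0$. If the bound on $n$ is dropped, the systems in Theorem~\ref{thm:main} can be chosen so that their common reliability polynomial $H$ satisfies $|H-h|<\varepsilon$ on $[0,1]$.
\end{corollary}

\begin{proof}
Choose $j\geqslant1$ such that $x^j\,\overline h<\varepsilon/2$ on $[0,1]$. Let $W_0$ be the frame $\chi\vee(z_1\wedge\cdots\wedge z_j\wedge y)$. In the proof of Theorem~\ref{thm:main}, replace $G$ and $G_i$ with $G\circ W_0$ and $G_i\circ W_0$. The $E_i$ are unchanged, and $d$ grows by an amount independent of $k$. So the proof applies for every sufficiently large $k$.

It gives $H=G(Z)$, where $Z=W_0(Y)$ satisfies $h\leqslant Z\leqslant h+x^j\overline h$ on $[0,1]$. A union bound over the weak and strong modules shows that the parameters of $G$ satisfy $\alpha\leqslant mr\,\sigma(x)$ and $\gamma\leqslant mr\,\sigma(u)$. Hence
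$$
|H-Z| ~=~ |\alpha\overline Z-\gamma Z| ~\leqslant~ mr\,\big(\sigma(x)\,\overline h+\sigma(u)\,(h+x^j)\big).
$$
We have $0\leqslant\sigma\leqslant1$, and $\sigma\to0$ uniformly on compact subsets of $[0,1)$ as $k\to\infty$. Since $\overline h$ vanishes at $1$ and $h+x^j$ vanishes at $0$, the right-hand side tends to $0$ uniformly on $[0,1]$.
\end{proof}

\section{Conclusion}

We have examined how much of a modular decomposition can be recovered from the structural signature. With unknown modules, every finite family of coherent organizers is compatible with a single signature (Theorem~\ref{thm:main}), so formula (\ref{eq:mms}) has no general converse. With known and suitably chosen modules, the signature determines the organizer, and Theorem~\ref{thm:known} gives the necessary number of components up to a constant factor.

The size bound of Theorem~\ref{thm:main} is not known to be sharp. For the worst pair of coherent organizers of order $r$, the least order of a common signature lies between $r^2$ and $O(r^4)$. For the family of all coherent organizers of order $r$, the bound of Theorem~\ref{thm:main} is far larger than the lower bound of Theorem~\ref{thm:all}. We do not know whether a bound polynomial in both $m$ and $r$ holds. We have also not treated probability signatures under nonexchangeable laws.

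\begin{thebibliography}{99}

\bibitem{BarIye88}
R.~E. Barlow and S.~Iyer.
Computational complexity of coherent systems and the reliability polynomial.
\emph{Probab. Engrg. Inform. Sci.}, 2:461--469, 1988.

\bibitem{BirEsa65}
Z.~W. Birnbaum and J.~D. Esary.
Modules of coherent binary systems.
\emph{J. Soc. Indust. Appl. Math.}, 13:444--462, 1965.

\bibitem{Bol01}
P.~J. Boland.
Signatures of indirect majority systems.
\emph{J. Appl. Probab.}, 38:597--603, 2001.

\bibitem{DaZheHu12}
G.~Da, B.~Zheng, and T.~Hu.
On computing signatures of coherent systems.
\emph{J. Multivariate Anal.}, 103:142--150, 2012.

\bibitem{DAnDeS15}
A.~D'Andrea and L.~De~Sanctis.
The Kruskal--Katona theorem and a characterization of system signatures.
\emph{J. Appl. Probab.}, 52:508--518, 2015. arXiv:1208.4702.

\bibitem{Far09}
B.~Farhi.
An identity involving the least common multiple of binomial coefficients and its application.
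\emph{Amer. Math. Monthly}, 116:836--839, 2009.

\bibitem{GerShpSpi11}
I.~Gertsbakh, Y.~Shpungin, and F.~Spizzichino.
Signatures of coherent systems built with separate modules.
\emph{J. Appl. Probab.}, 48:843--855, 2011.

\bibitem{Gil54}
E.~N. Gilbert.
Lattice theoretic properties of frontal switching functions.
\emph{J. Math. and Phys.}, 33:57--67, 1954.

\bibitem{Han66}
G.~Hansel.
Sur le nombre des fonctions bool\'eennes monotones de $n$ variables.
\emph{C. R. Acad. Sci. Paris S\'er. A}, 262:1088--1090, 1966.

\bibitem{KocMukSam99}
S.~Kochar, H.~Mukerjee, and F.~J. Samaniego.
The ``signature'' of a coherent system and its application to comparisons among systems.
\emph{Naval Res. Logist.}, 46:507--523, 1999.

\bibitem{MarMat13}
J.-L. Marichal and P.~Mathonet.
Computing system signatures through reliability functions.
\emph{Statist. Probab. Lett.}, 83:710--717, 2013. arXiv:1209.3163.

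\bibitem{MMS}
J.-L. Marichal, P.~Mathonet, and F.~Spizzichino.
On modular decompositions of system signatures.
\emph{J. Multivariate Anal.}, 134:19--32, 2015. arXiv:1208.5658.

\bibitem{MooSha56}
E.~F. Moore and C.~E. Shannon.
Reliable circuits using less reliable relays.
\emph{J. Franklin Inst.}, 262:191--208 and 281--297, 1956.

\bibitem{Sam85}
F.~J. Samaniego.
On closure of the IFR class under formation of coherent systems.
\emph{IEEE Trans. Reliability}, 34:69--72, 1985.

\bibitem{Sam07}
F.~J. Samaniego.
\emph{System Signatures and Their Applications in Engineering Reliability}.
Springer, New York, 2007.

\end{thebibliography}

\end{document}
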